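# Drawing Inferences when Selection Misses Weak Signals: A Polynomial-time Rate and a Matching Low-degree Bound for Gaussian Linear Models in Proportional Dimensions

Claude

*Autonomous unpublished manuscript*

**Summary:** Selection-assisted inference needs signals strong enough to be selected, and de-biasing needs fewer than about $\sqrt n$ signals. We study one coefficient of a Gaussian linear model when both conditions fail. Let $p/n\to\gamma>1$, and let the unknown design covariance have known eigenvalue bounds with ratio $\kappa>1$. Suppose that the coefficient vector and the relevant row of the precision matrix have sparsity $n^a$, with $1/2<a<1$. We construct a polynomial-time estimator and conservative confidence intervals with accuracy $n^{-\rho+o(1)}$, where $\rho=1/2-\omega(a-1/2)$ and $\omega\in(0,1)$ is an explicit harmonic measure depending on $\gamma$ and $\kappa$. This improves the de-biased LASSO guarantee by a power of $n$. We prove that no polynomial estimator of degree $n^{o(1)}$ attains a better exponent. Exhaustive search, by contrast, attains the root-$n$ rate when $a<2/3$.

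**Key words:** Confidence intervals; Harmonic measure; High-dimensional inference; Low-degree polynomials; Multisample-splitting; Weak signals.

## 1. Introduction

Suppose that $n$ independent observations follow the linear model

$$\boldsymbol Y=\boldsymbol X\beta^0+\boldsymbol\varepsilon, \tag{1}$$

where the rows of $\boldsymbol X$ have an unknown $p\times p$ covariance $\Sigma$ and $\beta^0$ has at most $s$ nonzero entries. Our target is one coefficient, say $\beta_1^0$. If $p/n$ stays away from one from below, least squares gives intervals of length $O(n^{-1/2})$ whatever the value of $s$.

Two approaches are common for $p>n$. The first selects a small model and fits it on other observations. The SPARES procedure of Fei, Zhu, Banerjee and Li (2019) averages such partial regressions over many splits; see also Fei and Li (2021). The second corrects the bias of a penalized fit (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Belloni et al., 2014). Its error guarantee is of order $n^{-1/2}+s\log p/n$.

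Neither theory gives root-$n$ inference with many weak signals. The first assumes that selection retains every active variable, and the second needs $s=o(\sqrt n/\log p)$. Cai and Guo (2017) proved that the de-biased rate is minimax when $s\le p^{c}$ for some $c<1/2$. For $p$ proportional to $n$, however, that condition excludes every $s\ge\sqrt n$. The stress test of Fei et al. (2019) has such proportions: $n=500$, $p$ between 1000 and 10000, and 205 mostly weak signals. This raises the question of how accurate a feasible method can be in this regime.

We propose an estimator for this regime and prove a lower bound with the same exponent. Let $p/n\to\gamma>1$, let $\kappa$ be the ratio of the eigenvalue bounds on $\Sigma$, and put

$$h=1-1/\kappa,\qquad R=\sqrt\gamma .$$

Let $\omega$ be the probability that planar Brownian motion started at $1$ hits the segment $[0,h]$ before leaving the disc $|z|<R$. Explicitly,

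$$\omega=\frac{\mathcal I(1)}{\mathcal I(h)},\qquad \mathcal I(x_0)=\int_{x_0}^{R}\frac{dx}{\sqrt{x(x-h)(\gamma-hx)}}. \tag{2}$$

For $s=\lceil n^a\rceil$ with $1/2<a<1$, define

$$\rho=\tfrac12-\omega\left(a-\tfrac12\right),\qquad\text{so that}\qquad 1-a<\rho<\tfrac12. \tag{3}$$

Assume Gaussian data and the usual de-biasing condition that $\beta^0$ and the first row of $\Sigma^{-1}$ both have sparsity of order $s$. The errors then compare as follows, up to factors $n^{o(1)}$.

| Procedure | Error for $\beta_1^0$ |
|---|---|
| De-biased LASSO (known guarantee) | $n^{-(1-a)}$ |
| Proposed polynomial-time estimator (Theorem 1) | $n^{-\rho}$ |
| Any polynomial of degree $n^{o(1)}$ (Theorem 2) | at least $n^{-\rho}$ in root mean square |
| Exhaustive search, if $a<2/3$ (Theorem 3) | $n^{-1/2}$ |

Low-degree polynomials are a standard model of efficient computation (Hopkins and Steurer, 2017; Schramm and Wein, 2022). Theorem 2 is unconditional within that model. For general polynomial-time algorithms it is only evidence, and the model has known exceptions (Holmgren and Wein, 2021).

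The closest antecedent of our estimator is Kong and Valiant (2018). They estimate explained variance by replacing an inverse covariance with a polynomial and estimating each term without bias. Related corrections appear in Robins et al. (2008). The variance bounds of Kong and Valiant lose a factor $k^{O(k)}$ at degree $k$, whereas (3) requires the exact exponential growth at $k\asymp\log n$. Lu (2026) studies optimal estimation of linear functionals in proportional dimensions and shows that, in his model, a uniform root-$n$ rate needs further structure on $\Sigma$. Our subject is the benefit of sparsity and its computational cost, and we claim no priority for dense coefficient vectors.

Xie and Huang (2026) give low-degree barriers for functionals with many nonzero loadings when $s\le p^c$, $c<1/2$. A single coefficient has no computational gap in that regime. Our lower bound builds on the cumulant method of Schramm and Wein (2022), its two-prior version in Rush et al. (2023), and the dual viewpoint of Sohn and Wein (2025). Complex analysis was used to identify minimax exponents by Polyanskiy et al. (2017).

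Section 2 defines the estimator and Section 3 states the two bounds. Section 4 treats confidence intervals, Section 5 covers other dimensions, and Section 6 concludes. Proofs are in the Appendices.

## 2. Proposed Method

Write $(m)_k=m(m-1)\cdots(m-k+1)$, $d=p-1$ and $q=p+1$. Positive constants $C,c$ may change from line to line and do not depend on $n$ or on the unknown parameters. Split a covariate vector as $(t,w)$, where $t$ is the first covariate, and write the population regression of $t$ on $w$ as

$$t=w^{\mathrm T}\pi^0+\eta .$$

We rescale so that the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$.

**Selection:** Set aside $n_0=\lceil n/\log n\rceil$ observations and use them to compute pilot estimates $\check\beta$ and $\check\pi$. By default these are LASSO fits of $y$ on $(t,w)$ and of $t$ on $w$, each cut down to its $s$ largest entries in absolute value. On the other $n_1=n-n_0$ observations, form

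$$\tilde y=y-(t,w^{\mathrm T})\check\beta,\qquad \tilde t=t-w^{\mathrm T}\check\pi .$$

If $\Gamma$ is the covariance of $(\tilde y,\tilde t,w)$ given the pilots, partial regression gives

$$\beta_1^0-\check\beta_1=\frac{\Gamma_{yt}-\Gamma_{yw}\Gamma_{ww}^{-1}\Gamma_{wt}}{\Gamma_{tt}-\Gamma_{tw}\Gamma_{ww}^{-1}\Gamma_{wt}} .$$

The terms containing $\Gamma_{ww}^{-1}$ account for the signals that selection missed. Since the sample version of $\Gamma_{ww}$ is singular, we replace the numerator by

$$F_{yt}(\Gamma)=\Gamma_{yt}-\Gamma_{yw}\,f(I-\Gamma_{ww})\,\Gamma_{wt}, \tag{4}$$

and the denominator by the analogous $F_{tt}(\Gamma)$.

Here $f(u)=\sum_{k=0}^Lf_ku^k$ is a real polynomial, with $L=\lceil \log n/\{2\log(R/h)\}\rceil$. Let $\delta$ be a nominal size for the product of the two pilot errors. We choose $f$ to minimize, up to a constant factor,

$$\mathcal C(f)=\delta\,\epsilon(f)+n^{-1/2}M(f), \tag{5}$$

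where

$$\epsilon(f)=\sup_{0\le u\le h}|1-(1-u)f(u)|,\qquad M(f)=1+\sup_{|z|=R}|f(z)| .$$

This convex problem has $O(\log n)$ variables and does not involve the data. Replacing the suprema by maxima over grids of $O(L^2)$ points costs only a constant factor.

**One-time estimator:** Let $m=L+2$. Draw $m$ disjoint groups of size $\lfloor n_1/m\rfloor$ at random, and let $\Gamma^c$ be the second-moment matrix of $(\tilde y,\tilde t,w)$ in group $c$. An unbiased estimate of (4) is

$$\widetilde F_{yt}=\frac1m\sum_c\Gamma^c_{yt}-\sum_{k=0}^L\frac{f_k}{(m)_{k+2}}\sum_{\substack{c_0,\dots,c_{k+1}\\ \text{distinct}}}\Gamma^{c_0}_{yw}(I-\Gamma_{ww}^{c_1})\cdots(I-\Gamma_{ww}^{c_k})\Gamma^{c_{k+1}}_{wt}. \tag{6}$$

Define $\widetilde F_{tt}$ likewise.

**Smoothed estimator:** Our variance bound for one split has an extra factor $\exp(m)$, which is a power of $n$. Smoothing over splits, as in SPARES, removes it. Average $\widetilde F_{yt}$ and $\widetilde F_{tt}$ over the same $B=\lceil \exp(m)\rceil$ independent splits to get $\widehat F_{yt}$ and $\widehat F_{tt}$, and put

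$$\widehat\beta_1=\check\beta_1+\widehat F_{yt}/\widehat F_{tt}. \tag{7}$$

The sum (6) is computed by the color-coding recursion of Alon et al. (1995). For nonempty sets $\mathcal A$ of groups, put

$$z_{\{c\}}=\Gamma^c_{wt},\qquad z_{\mathcal A}=\sum_{c\in\mathcal A}(I-\Gamma^c_{ww})z_{\mathcal A\setminus\{c\}}\quad(|\mathcal A|\ge2).$$

The inner sum in (6) equals $\sum_{|\mathcal A|=k+1}\sum_{c\notin\mathcal A}\Gamma^c_{yw}z_{\mathcal A}$. Given the pilots and $f$, the total cost is $O(B2^mnp)$ arithmetic operations. This is polynomial in $n$, with an exponent that depends on $\gamma$ and $\kappa$.

## 3. Theoretical Results

### 3.1 *Accuracy of the Smoothed Estimator*

Throughout Sections 3 and 4, $p/n\to\gamma\in(1,\infty)$. We use the following assumptions.

(A1). Gaussian Data: The rows of $\boldsymbol X$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$ for a known $\kappa>1$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of $\boldsymbol X$, with $0<\sigma\le1$.

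(A2). Sparse Coefficients: $\|\beta^0\|_0\le s=\lceil n^a\rceil$ for a known $a\in(1/2,1)$.

(A3). Sparse Confounding: $\|\pi^0\|_0\le s$.

(B). Pilot Accuracy: For a known $b\in[0,1/2)$, with probability tending to one, $\|\check\beta-\beta^0\|_2$ and $\|\check\pi-\pi^0\|_2$ are at most $C$ and their product is at most $n^{-b}(\log n)^C$.

Let $\Theta$ be the set of parameters satisfying (A1)–(A3). It imposes no minimum signal strength.

REMARK 1: On $\Theta$, the LASSO with penalty $C\sqrt{\log p/n_0}$, for large enough $C$, has $\ell_2$ error $O(\sqrt{s\log p/n_0})$ with probability tending to one uniformly (Raskutti et al., 2010; Negahban et al., 2012). Keeping the $s$ largest entries at most doubles this error. Hence the default pilots satisfy (B) with $b=1-a$.

THEOREM 1: *Assume (A1) and (B), and take $\delta=n^{-b}$ in (5). For every $\zeta>0$,*

$$P\left(|\widehat\beta_1-\beta_1^0|>n^{-1/2+\omega(1/2-b)+\zeta}\right)\to0,$$

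*uniformly over any class on which (A1) and (B) hold uniformly. In particular, with the default pilots,*

$$\sup_\Theta P\left(|\widehat\beta_1-\beta_1^0|>n^{-\rho+\zeta}\right)\to0 . \tag{8}$$

The proof is in Appendix B. As an example, $\gamma=2$ and $\kappa=9$ give $\omega\approx0.54$. At $a=0.8$ the guarantee then improves from about $n^{-0.20}$ to about $n^{-0.34}$.

REMARK 2: Without (A3), take $\check\pi=0$. Since $\|\pi^0\|_2^2\le\kappa$, condition (B) holds with $b=(1-a)/2$, and the exponent is $(1-\omega a)/2$. This still exceeds $1-a$ when $a>1/(2-\omega)$.

### 3.2 *A Matching Bound for Polynomials*

For priors $\Pi_\pm$ on $\Theta$, let $\mathbf E_\pm$ denote expectation over both the parameter and the data.

THEOREM 2: *Fix $\gamma>1$, $\kappa>1$, $a\in(1/2,1)$ and $\zeta>0$. There is $c>0$ such that, for all large $n$, there exist priors $\Pi_\pm$ on $\Theta$ and a number $\Delta\ge n^{-\rho-\zeta}$ with the following properties.*

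*(i) Uniformly on the support of $\Pi_\pm$, $\beta_1^0=\pm\Delta\{1+o(1)\}$.*

*(ii) Every polynomial $\psi$ in the entries of $(\boldsymbol X,\boldsymbol Y)$ of degree at most $n^c$ satisfies*

$$|\mathbf E_+\psi-\mathbf E_-\psi|\le n^{-c}\sqrt{\mathrm{Var}_-(\psi)} . \tag{9}$$

*Consequently, uniformly over these polynomials,*

$$\tfrac12(\mathbf E_++\mathbf E_-)(\psi-\beta_1^0)^2\ge\{1-o(1)\}\,n^{-2\rho-2\zeta}. \tag{10}$$

The proof is in Appendix C. The priors lower $O(\log n)$ eigenvalues of the covariance along hidden sparse directions. Both $y$ and $t$ are weakly correlated with these directions. The eigenvalues are chosen so that all their signed power sums are small, while the signed sum of their reciprocals, which determines $\beta_1^0$, is much larger.

REMARK 3: Under these priors, the covariance of any two distinct variables is $o(n^{-1/2})$. The bound therefore does not arise from the difficulty polynomials have with strong signals. Given the pilots and the splits, $\widehat F_{yt}$ and $\widehat F_{tt}$ are themselves polynomials of degree $O(\log n)$. Theorem 2 also applies to the larger class without (A3).

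## 4. Inference

### 4.1 *Confidence Intervals in Polynomial Time*

By (8), for each fixed $\zeta>0$ the interval

$$\left[\widehat\beta_1-n^{-\rho+\zeta},\ \widehat\beta_1+n^{-\rho+\zeta}\right]$$

has coverage tending to one uniformly on $\Theta$. It is conservative, and we do not derive a limiting distribution.

Conversely, a valid 95% interval of length at most $\Delta$ would distinguish $\Pi_+$ from $\Pi_-$ through the sign of its midpoint. Inequality (9) says that no low-degree polynomial separates these priors by even a fixed fraction of its standard deviation.

### 4.2 *Root-n Intervals by Exhaustive Search*

For $a<2/3$ the data contain enough information for root-$n$ inference. Let $W$ be the $n_1\times d$ matrix with rows $w^{\mathrm T}$, and let $\tilde Y,\tilde T$ be the vectors of residuals from Section 2. Let $Q$ be the symmetric $n_1\times n_1$ matrix of least Frobenius norm such that

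$$\mathrm{tr}\,Q=1,\qquad\|Q\|_{\rm op}\le\frac{8\gamma}n,\qquad\max_{|\mathcal A|\le4s}\|W_{\mathcal A}^{\mathrm T}QW_{\mathcal A}\|_{\rm op}\le\sqrt{\frac sn}\,\log n . \tag{11}$$

This is a quadratic analogue of the balancing program of Javanmard and Montanari (2014), with one constraint for each small model $\mathcal A$. Put

$$\bar\beta_1=\check\beta_1+\frac{\tilde Y^{\mathrm T}Q\tilde T}{\tilde T^{\mathrm T}Q\tilde T},$$

and set $\bar\beta_1=\check\beta_1$ if (11) is infeasible.

THEOREM 3: *Let $1/2<a<2/3$ and use the default pilots. For each $\alpha\in(0,1)$ there is $C_\alpha$ such that*

$$\limsup_{n\to\infty}\sup_\Theta P\left(|\bar\beta_1-\beta_1^0|>C_\alpha n^{-1/2}\right)\le\alpha .$$

The proof is in Appendix D.

## 5. Extension to Other Dimensions

The lower bound persists when more covariates are present.

COROLLARY 1: *Consider the class defined by (A1)–(A3).*

*(i) If $\liminf p/n>1$, the conclusions (i) and (ii) of Theorem 2 hold with $\Delta\ge n^{-1/2+c}$ for some $c>0$.*

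*(ii) If $p/n\to\infty$, they hold with $\Delta\ge n^{a-1-\zeta}$ for every fixed $\zeta>0$.*

*Proof.* Fix $\gamma$ with $1<\gamma<\liminf p/n$. Apply Theorem 2 to the first $\lfloor\gamma n\rfloor$ covariates, and let the others be independent $N(0,1)$ variables with zero coefficients. Averaging a polynomial over the added covariates preserves its means and increases neither its degree nor its variance. Part (i) follows from $\omega>0$. For (ii), recurrence of planar Brownian motion gives $\omega\to1$ as $\gamma\to\infty$. ∎

Thus low-degree polynomials cannot attain the root-$n$ rate once $p\ge(1+c)n$ and $s\ge n^{1/2+c}$. The thresholds $p=n$ and $s=\sqrt n$ are those of least squares and the de-biased LASSO. When $p/n\to\infty$ and $\log p=n^{o(1)}$, the lower bound matches the de-biased LASSO exponent. This includes the range $s>\sqrt p$ that Cai and Guo (2017) exclude.

## 6. Conclusion

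In the sparse Gaussian model with $p/n\to\gamma>1$, the bias from signals that selection misses can be reduced by a power of $n$ in polynomial time. The resulting exponent is (3), and low-degree polynomials cannot improve it. For $a<2/3$ it is strictly worse than the exponent attainable without computational limits.

Our results concern exponents and need known eigenvalue and sparsity bounds. We have not assessed finite-sample performance. The exact exponent without (A3), a limiting distribution for (7), and a reduction from a standard hardness conjecture remain open.

## Appendix A: Three Lemmas

The first lemma supplies both the approximating polynomial and the eigenvalues of the priors.

LEMMA 1: *Fix $0<h<1<R$, with associated harmonic measure $\omega$. There is $r\in(0,1)$ such that the following hold for all large integers $N$.*

*(a) There is a function $g$, holomorphic in $|z|<R$ and real on the real axis, with*

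$$|g|\le Cr^{-\omega N},\qquad\sup_{0\le u\le h}|1-(1-u)g(u)|\le2r^{(1-\omega)N}.$$

*(b) There are points $u_1,\dots,u_{2N}\in(0,h)$ and signs $\chi_1,\dots,\chi_{2N}$ such that*

$$\mu_k:=\sum_i\chi_iu_i^k\ \text{ satisfies }\ |\mu_k|\le CkR^kr^N\ \ (k\ge0),\qquad \Lambda:=\sum_i\frac{\chi_i}{1-u_i}\ge cr^{(1-\omega)N}.$$

*Proof.* Let $\phi$ map the doubly connected domain $\{|z|<R\}\setminus[0,h]$ conformally onto an annulus $\{r<|\phi|<1\}$, with the slit going to the inner circle. Normalize so that $\phi(\bar z)=\overline{\phi(z)}$ and $\phi>0$ on $(h,R)$.

The harmonic measure of the slit is $\log|\phi|/\log r$, so $\phi(1)=r^\omega$. Formula (2) holds because the differential $\{z(z-h)(R^2-hz)\}^{-1/2}dz$ is holomorphic on the domain and purely imaginary along both boundary components. The real part of its primitive is therefore an affine function of the harmonic measure.

On the two sides of the slit, $\phi(u)=r\exp\{\pm i\theta(u)\}$, where $\theta$ runs continuously from $0$ to $\pi$. Put

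$$T=\phi^N+r^{2N}\phi^{-N}.$$

Both boundary values of $T$ on the slit equal $2r^N\cos N\theta(u)$. By Morera's theorem, $T$ is holomorphic in the disc, and by reflection it extends across the circle. Also $|T|\le2$ on the disc, and as $N\to\infty$,

$$T(1)\ge r^{\omega N},\qquad T(1)\sim r^{\omega N},\qquad T'(1)\sim N\frac{\phi'(1)}{\phi(1)}r^{\omega N},$$

with $\phi'(1)>0$.

For (a), take $g(z)=\{1-T(z)/T(1)\}/(1-z)$ and use the maximum principle.

For (b), each of $T\mp r^N$ has winding number $N$ along $|z|=R$, hence $N$ zeros in the disc. These are the $N$ points of $(0,h)$ at which $\cos N\theta=\pm1/2$. Take them as the $u_i$, with $\chi_i=\pm1$ respectively.

On the circle, $H=\log\{(T-r^N)/(T+r^N)\}$ is single valued and $|H|\le Cr^N$. The function $H'=2r^NT'/(T^2-r^{2N})$ is meromorphic in the disc, with residue $\chi_i$ at $u_i$. The residue theorem and integration by parts give

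$$\mu_k=-\frac k{2\pi i}\oint z^{k-1}H\,dz,\qquad \Lambda-H'(1)=-\frac1{2\pi i}\oint\frac{H\,dz}{(1-z)^2}=O(r^N).$$

Finally, $H'(1)\sim2N\{\phi'(1)/\phi(1)\}r^{(1-\omega)N}$. ∎

Let $G$ be a symmetric $q\times q$ matrix of centered circular complex Gaussian variables with

$$\mathbf E\,G_{ij}\overline{G_{kl}}=1\{i=k,\,j=l\}+1\{i=l,\,j=k\}. \tag{12}$$

Its law is invariant under real orthogonal conjugation. For a polynomial $P$ in the entries of a symmetric matrix, put $\|P\|_G^2=\mathbf E|P(G)|^2$. Distinct monomials are orthogonal. Therefore this norm cannot decrease when the coefficients are replaced by upper bounds on their absolute values. We call this property *domination*.

Consider a multigraph $\mathcal G$, with loops allowed, that has two roots, $v$ other vertices called free, and $e\ge1$ edges. Assume that every free vertex has degree at least two and is connected to a root. Call a half-edge *special* if it lies at a root or at a vertex of degree at least three, and let $k$ be the number of special half-edges. Define

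$$P_{\mathcal G}(J)=\sum_\ell\ \prod_{\text{edges }\{x,x'\}}J_{\ell(x)\ell(x')}.$$

The sum is over all labelings of the free vertices by $1,\dots,q$, and the roots have labels $1$ and $2$.

LEMMA 2: *If $(2e)^6\le q$, then $\|P_{\mathcal G}\|_G^2\le3(2e)^{2k}q^v$.*

*Proof.* By Wick's formula and (12), the squared norm counts pairs $(\ell,\varsigma)$. Here $\ell$ is a labeling, and $\varsigma$ is a permutation of the half-edges that maps edges to edges and makes $\ell\circ\varsigma$ a valid labeling too.

Fix $\ell$ and order the free vertices. Let $j$ be the number of free vertices whose label repeats that of a root or an earlier vertex. Call a label simple if it is carried by exactly one vertex, and that vertex is free of degree two. At most $k+4j$ half-edges carry labels that are not simple.

Choose the images of the special half-edges in at most $(2e)^k$ ways. Every other half-edge lies on a path of degree-two vertices that starts at a special half-edge, and we extend $\varsigma$ along these paths. Crossing an edge involves no choice. At a vertex, the next image must be an unused half-edge with the current label. This is forced if the label is simple. Otherwise there are at most $2e$ choices, and this case occurs at most $k+4j$ times.

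So there are at most $(2e)^{2k+4j}$ permutations. Summing over the labels one vertex at a time, and using $v\le e$, gives

$$\|P_{\mathcal G}\|_G^2\le(2e)^{2k}\{q+(v+1)(2e)^4\}^v\le3(2e)^{2k}q^v.\qquad∎$$

For a real polynomial $U(\Xi)=\sum_\alpha c_\alpha\Xi^\alpha$ in an $n\times q$ matrix, put $\|U\|_*^2=\sum_\alpha\alpha!\,c_\alpha^2$. This equals $\mathbf E|U(Z)|^2$, where $Z$ has i.i.d. standard complex Gaussian entries.

LEMMA 3: *If $P$ is a real homogeneous polynomial of degree $j$ and $U(\Xi)=P(\Xi^{\mathrm T}\Xi)$, then $\|U\|_*^2\le(n+2j)^j\|P\|_G^2$.*

*Proof.* Write $P(J)=\langle\mathcal T,J^{\otimes j}\rangle$, where $\mathcal T$ is invariant under permuting the $j$ index pairs and under transposing any pair. Then $\|P\|_G^2=2^jj!\,\|\mathcal T\|^2$. Wick's formula gives

$$\mathbf E|P(Z^{\mathrm T}Z)|^2=\sum_{\varsigma}n^{l(\varsigma)}\langle\mathcal T,\varsigma\mathcal T\rangle .$$

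The sum is over permutations of the $2j$ indices, and $l(\varsigma)$ counts the cycles formed by the standard pairing and its image. Each inner product is at most $\|\mathcal T\|^2$. Each pairing is the image under $2^jj!$ permutations, and the sum of $n^l$ over all pairings is $n(n+2)\cdots(n+2j-2)$. ∎

## Appendix B: Proof of Theorem 1

**Step 1: the polynomial.** Apply Lemma 1(a) with $N=\lceil\log(\sqrt n\delta)/\log(1/r)\rceil$. The $k$th Taylor coefficient of $g$ is at most $Cr^{-\omega N}R^{-k}$ in absolute value. Its Taylor polynomial of degree $L$ is therefore bounded by $CLr^{-\omega N}$ on $|z|=R$. On $[0,h]$ it differs from $g$ by at most $Cr^{-\omega N}n^{-1/2}$. Hence the chosen $f$ satisfies

$$\mathcal C(f)\le CL\,n^{-1/2}(\sqrt n\delta)^\omega. \tag{13}$$

**Step 2: a variance formula.** Let $(y^*,t^*,w)$ be centered and jointly Gaussian, with $w$ as in the model and with $\mathrm{Var}(y^*),\mathrm{Var}(t^*)\le C$. We show in Steps 2 and 3 that the smoothed statistic formed from these variables satisfies

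$$\mathrm{Var}(\widehat F_{yt})\le M(f)^2\,n^{-1+o(1)}. \tag{14}$$

The statistic is invariant under rotations of $w$. We may therefore assume that $S=\mathrm{Cov}(w)$ is diagonal, with entries $1-u_i$ and $u_i\in[0,h]$. For some $\xi\sim N(0,I_q)$, write

$$w_i=(1-u_i)^{1/2}\xi_i,\qquad y^*=\alpha^{\mathrm T}\xi,\qquad t^*=\alpha'^{\mathrm T}\xi,$$

where $\|\alpha\|_2,\|\alpha'\|_2\le C$. Regard (4) as a polynomial in the second-moment matrix $I+E$ of $\xi$, and let $P_j(E)$ be its part of degree $j$.

Suppose (6) is formed from $m'\ge m$ groups of size $n'$, with second-moment matrices $I+E^c$. Expanding each factor gives

$$\widetilde F_{yt}=\sum_{j=0}^m\frac1{(m')_j}\sum_{c_1,\dots,c_j\text{ distinct}}P_j(E^{c_1},\dots,E^{c_j}),$$

where $P_j$ also denotes the associated symmetric multilinear form. Terms involving different sets of groups are uncorrelated, and $\sqrt{n'}E^c$ has covariance (12). For independent copies $G_1,\dots,G_j$ of $G$, Wick's formula gives $\|P_j\|_G^2=j!\,\mathbf E|P_j(G_1,\dots,G_j)|^2$. Thus

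$$\mathrm{Var}(\widetilde F_{yt})=\sum_{j=1}^m\frac{\|P_j\|_G^2}{(m')_j\,n'^{\,j}}. \tag{15}$$

Given the data, the mean of (6) over random splits is the same statistic with $m'=n_1$ and $n'=1$. The variance of $\widehat F_{yt}$ is at most the variance of this mean plus $B^{-1}$ times the one-split variance. Since $(m)_j\ge m^j\exp(-j)$ and $B\ge\exp(m)$, formula (15) yields

$$\mathrm{Var}(\widehat F_{yt})\le2\sum_{j=1}^m(n_1-m)^{-j}\|P_j\|_G^2. \tag{16}$$

**Step 3: the norms.** Expand $f(I-S-S^{1/2}E_{ww}S^{1/2})$ by Cauchy's formula and the resolvent series. Include the two outer factors $S^{1/2}$ that come from (4). The coefficient attached to the path $E_{i_0i_1}\cdots E_{i_{l-1}i_l}$ is then

$$\frac{(-1)^l}{2\pi i}\oint_{|z|=R}f(z)\prod_{k=0}^l\frac{1-u_{i_k}}{z-u_{i_k}}\,dz .$$

Since $|z-u|\ge R-u\ge R(1-u)$, its modulus is at most $M(f)R^{-l}$.

The two end factors $(I+E)\alpha$ and $(I+E)\alpha'$ each add degree zero or one. So $P_j(E)$ is dominated by $CM(f)R^{-j}\,|\alpha|^{\mathrm T}E^j|\alpha'|$, with absolute values taken entrywise. By orthogonal invariance, we may rotate $|\alpha|$ and $|\alpha'|$ into the span of the first two coordinates. Lemma 2, applied to paths, gives

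$$\|P_j\|_G^2\le CM(f)^2\gamma^{-j}j^4q^{j-1}.$$

Now $q/\{\gamma(n_1-m)\}\to1$ and $m=O(\log n)$. Substitution in (16) proves (14).

**Step 4: the estimator.** Condition on pilots that satisfy the bounds in (B). Put

$$\theta=\beta^0-\check\beta,\qquad \mathbf a=\theta_{-1}+\theta_1\check\pi,\qquad \mathbf b=\pi^0-\check\pi .$$

Then $\|\mathbf a\|_2\le C\|\theta\|_2$, and

$$y^*:=\tilde y-\theta_1\tilde t=w^{\mathrm T}\mathbf a+\varepsilon,\qquad\tilde t=w^{\mathrm T}\mathbf b+\eta, \tag{17}$$

with $w,\varepsilon,\eta$ independent. By linearity, $\widehat\beta_1-\beta_1^0=\widehat F_{y^*t}/\widehat F_{tt}$.

The numerator has mean $\mathbf a^{\mathrm T}S\{I-f(I-S)S\}\mathbf b$, which is at most $\|\mathbf a\|_2\|\mathbf b\|_2\,\epsilon(f)$ in absolute value. By (14), its root mean square is at most $n^{o(1)}\mathcal C(f)$.

The denominator has mean $\mathrm{Var}(\eta)+O\{\epsilon(f)\}$, and $\mathrm{Var}(\eta)\ge1/\kappa$. By (13), $\epsilon(f)\le CL(\sqrt n\delta)^{\omega-1}\to0$. Its variance tends to zero by (13) and (14). Markov's inequality and (13) complete the proof. ∎

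## Appendix C: Proof of Theorem 2

**Step 1: the priors.** Choose $h'\in(0,h)$ and $R'\in(1,R)$, with harmonic measure $\omega'$. Brownian motion almost surely avoids a given point, so $\omega'\uparrow\omega$ as $h'\uparrow h$ and $R'\uparrow R$. We can thus fix $h'$, $R'$ and $0<\nu<\min(a-\frac12,1-a)$ such that

$$\omega'(a-\tfrac12)-\nu>\omega(a-\tfrac12)-\zeta. \tag{18}$$

Put

$$D=\lfloor n^{\nu/40}\rfloor,\quad\bar n=n+D,\quad s_1=\frac s{\log^2n},\quad\lambda=\frac{\sqrt d}{s_1},\quad\tau^2=\frac{s_1n^{-\nu}}{\bar n}.$$

For large $n$, $\lambda\le n^{-\nu}$ and $R'^2\bar n\le d$. Apply Lemma 1(b) to $(h',R')$, with $N$ the least integer such that $r^N\le\lambda$. Then $K=2N=O(\log n)$, and

$$|\mu_k|\le CkR'^k\lambda,\qquad\Lambda\ge c\lambda^{1-\omega'}. \tag{19}$$

Let $V=(V_1,\dots,V_K)$ be a $d\times K$ matrix with i.i.d. entries. Each entry equals $\pm s_1^{-1/2}$ with probability $s_1/(2d)$ for each sign, and is zero otherwise. Index $\mathbb R^q$ by $(y,t,w)$, with unit vectors $\mathbf e_y,\mathbf e_t$, and place each $V_i$ in the $w$ coordinates. Define

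$$A_\pm=\sum_{i=1}^K\left\{-u_iV_iV_i^{\mathrm T}+\tau(\mathbf e_yV_i^{\mathrm T}+V_i\mathbf e_y^{\mathrm T})\mp\chi_i\tau(\mathbf e_tV_i^{\mathrm T}+V_i\mathbf e_t^{\mathrm T})\right\}.$$

Let $\mathcal V$ be the event that every entry of $V^{\mathrm T}V-I$ is at most $\lambda$ in absolute value. Bernstein's inequality gives

$$P(\mathcal V^c)\le2K^2\exp(-s_1\lambda^2/3)\le\exp(-n^{1-a}) \tag{20}$$

for large $n$. Under $\Pi_\pm$, draw $V$ conditionally on $\mathcal V$ and let the rows $(y,t,w)$ be i.i.d. $N(0,I+A_\pm)$.

On $\mathcal V$, the eigenvalues of $I+A_\pm$ lie in $[1-h'-o(1),\,1+o(1)]$. Fix $c_0$ with $1/\{\kappa(1-h')\}<c_0<1$. Multiplying $(t,w)$ by $\sqrt{c_0}$ then gives (A1). This rescaling preserves degrees and multiplies $\beta^0$ by a constant, so we omit it below.

Both $\pi^0$ and $\beta^0_{-1}$ lie in the column span of $V$. They have at most $2Ks_1=o(s)$ nonzero entries, so (A2) and (A3) hold.

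With $S=I-V\mathrm{diag}(u)V^{\mathrm T}$, we have

$$V^{\mathrm T}S^{-1}V=\{(V^{\mathrm T}V)^{-1}-\mathrm{diag}(u)\}^{-1}=\mathrm{diag}\{(1-u_i)^{-1}\}+O(K\lambda)$$

in operator norm. Partial regression therefore gives

$$\beta_1^0=\frac{\pm\tau^2\{\Lambda+O(K^2\lambda)\}}{1-O(K\tau^2)}=\pm\tau^2\Lambda\{1+o(1)\}.$$

By (19), $\Delta=\tau^2\Lambda\ge n^{-1/2+\omega'(a-1/2)-\nu-o(1)}$. With (18), this proves (i).

**Step 2: a graph expansion.** For a symmetric matrix of indeterminates $J$, define the formal power series

$$\mathcal M_\pm(J)=\mathbf E_V\exp\{\mathrm{tr}(A_\pm J)/2\},$$

where $V$ is *not* conditioned on $\mathcal V$. By independence of the columns,

$$\log\mathcal M_\pm(J)=\sum_{i=1}^K\log\mathbf E\exp\left(-\tfrac12u_iV_1^{\mathrm T}J_{ww}V_1+\tau V_1^{\mathrm T}J_{wy}\mp\chi_i\tau V_1^{\mathrm T}J_{wt}\right).$$

We use the formula of Leonov and Shiryaev (1959). It states that a joint cumulant of products is the sum, over the partitions of the factors that link all the products together, of the product of the cumulants of the blocks.

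Here a block contributes only if it has even size and all its factors are the same coordinate of $V_1$. Treat the blocks as free vertices, and treat $y,t$ as roots. A partition then defines a graph $\mathcal G$ whose free vertices have even degrees and stay connected when the roots are deleted.

Let $\mathcal G$ have $e_0$ edges between free vertices, and $g_y,g_t$ edges at the two roots. Put $g=g_y+g_t$. The Taylor factor is $(2^{e_0}e_0!\,g_y!\,g_t!)^{-1}$, and at most $2^{e_0}e_0!\,g_y!\,g_t!$ partitions give one isomorphism class. Terms with even $g_t$ cancel in the difference of the two logarithms. Summing over isomorphism classes, we get

$$\log\frac{\mathcal M_+}{\mathcal M_-}=\sum_{\mathcal G:\ g_t\text{ odd}}c_{\mathcal G}P'_{\mathcal G},\qquad|c_{\mathcal G}|\le2|\mu_{e_0}|\,\tau^{g}\prod_{\text{free }z}|\mathrm{cum}_{\deg z}| . \tag{21}$$

Here $P'_{\mathcal G}$ is $P_{\mathcal G}$ with the free labels restricted to the $w$ coordinates, so it is dominated by $P_{\mathcal G}$. Also, $\mathrm{cum}_l$ is the $l$th cumulant of one entry of $V$. The moment–cumulant formula gives

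$$\mathrm{cum}_2=1/d,\qquad|\mathrm{cum}_l|\le l^l\,d^{-1}s_1^{1-l/2}.$$

Note that every graph in (21) carries one of the small power sums $\mu_{e_0}$.

**Step 3: summing the graphs.** Consider a graph in (21) with $e=e_0+g\le D/2$ edges, $v$ free vertices and $k$ special half-edges. Define its excess by

$$x=\sum_{\text{free }z}\left(\tfrac12\deg z-1\right)=e_0+\tfrac g2-v .$$

Connectedness gives $v\le e_0+1$, so $g\le2x+2$. The degrees of the free vertices of degree at least four sum to at most $4x$. Hence $k\le6x+2$, and the product of cumulants in (21) is at most $D^{4x}d^{-v}s_1^{-x}$.

Give the graph the weight $\mathrm{wt}(\mathcal G)=|c_{\mathcal G}|\,D^kd^{v/2}\bar n^{e/2}$. We have

$$\tau^g\bar n^{e/2}d^{-v/2}s_1^{-x}=\left(\frac{\bar n}d\right)^{e_0/2}n^{-\nu g/2}\lambda^{x-g/2}\le R'^{-e_0}\lambda^{-1}n^{-\nu(x+1)},$$

because $x-g/2+1\ge0$ and $\lambda\le n^{-\nu}$. Combining this with (19) gives

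$$\mathrm{wt}(\mathcal G)\le CD^{10x+3}n^{-\nu(x+1)}.$$

A graph of excess $x$ has at most $x$ free vertices of degree above two. It consists of at most $3x+1$ paths joining these vertices and the roots. Specifying the number of paths, and the ends and length of each, shows that there are at most $D^{9x+4}$ classes. The total weight therefore satisfies

$$\mathcal W\le C\sum_{x\ge0}(D^{19}n^{-\nu})^{x+1}\le Cn^{-\nu/2}.$$

Let $U(\Xi)$ be the part of degree at most $D$ in $\Xi$ of

$$\frac{\mathcal M_+(\Xi^{\mathrm T}\Xi)}{\mathcal M_-(\Xi^{\mathrm T}\Xi)}-1 .$$

Expand the exponential of (21). A product of graph polynomials is the polynomial of the graphs glued at their roots, and $e$, $v$ and $k$ add under gluing. Apply Lemmas 2 and 3 to each glued graph with at most $D/2$ edges, noting that $(q/d)^D\le2$. The triangle inequality gives

$$\|U\|_*\le C\sum_{l\ge1}\frac{\mathcal W^l}{l!}\le Cn^{-\nu/2}. \tag{22}$$

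**Step 4: an identity for polynomials.** Let $\mathbf Z$ be the $n\times q$ data matrix. For any symmetric $A$, define a linear functional $\mathcal E_A$ on polynomials by the formal identity

$$\mathcal E_A\exp\langle\Xi,\mathbf Z\rangle=\exp\left[\mathrm{tr}\{(I+A)\Xi^{\mathrm T}\Xi\}/2\right].$$

It is the Gaussian expectation whenever $I+A$ is positive definite. The differential operator $U(\partial)$ multiplies $\exp\langle\Xi,\mathbf Z\rangle$ by $U(\Xi)$. Comparing coefficients up to degree $D$ shows that, for $\deg\psi\le D$,

$$\mathbf E_V\mathcal E_{A_+}\psi-\mathbf E_V\mathcal E_{A_-}\psi=\mathbf E_V\mathcal E_{A_-}\{U(\partial)\psi\}. \tag{23}$$

Normalize so that $\mathbf E_-\psi^2=1$. Then $\mathcal E_{A_-}\psi^2\le1$ for some $V\in\mathcal V$. Expand $\psi$ in the orthonormal Hermite basis of that well-conditioned Gaussian law. There are at most $(nq+1)^D$ terms, and it follows that the monomial coefficients of $\psi$ are at most $n^{CD}$.

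The coefficients of $U$ are bounded, by (22). The entries of $A_\pm$ are at most $K$ for every $V$. So each integrand in (23) is at most $n^{CD}$ in absolute value. Since $D\log n=o(n^{1-a})$, bound (20) lets us condition on $\mathcal V$ and obtain

$$|\mathbf E_+\psi-\mathbf E_-\psi|\le|\mathbf E_-\{U(\partial)\psi\}|+o(n^{-1}). \tag{24}$$

**Step 5: integration by parts.** Fix $V\in\mathcal V$, write $A=A_-$, and let $\varphi_A$ be the density of $\mathbf Z$. Then

$$\mathcal E_A\{U(\partial)\psi\}=\mathcal E_A(\psi\,\Psi_A),\qquad\Psi_A=\frac{U(-\partial)\varphi_A}{\varphi_A}.$$

Write $U=\sum_{j\le D}\langle\mathcal U_j,\Xi^{\otimes j}\rangle$ with symmetric tensors $\mathcal U_j$, so that $\|U\|_*^2=\sum_jj!\,\|\mathcal U_j\|^2$. Whitening and Hermite orthogonality give

$$\mathcal E_A\Psi_A^2=\sum_jj!\left\langle\mathcal U_j,\{I_n\otimes(I+A)^{-1}\}^{\otimes j}\,\mathcal U_j\right\rangle. \tag{25}$$

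The terms of $A$ that involve $\tau$ have operator norm $O(\tau\sqrt K)$. Hence, on $\mathcal V$,

$$(I+A)^{-1}\preceq(1+C\tau\sqrt K)(I+CVV^{\mathrm T}).$$

Tensor powers preserve this order, and $D\tau\sqrt K\to0$.

Let $V'$ be an independent copy of the unconditioned $V$. Each entry of $V^{\mathrm T}V'$ is a sum of independent centered terms bounded by $1/s_1\le d^{-1/2}$, with total variance $1/d$. By Bernstein's inequality its $L^{2l}$ norm is at most $Cl/\sqrt d$. Therefore

$$\|\mathbf E(VV^{\mathrm T})^{\otimes l}\|_{\rm op}^2\le\|\mathbf E(VV^{\mathrm T})^{\otimes l}\|_F^2=\mathbf E\|V^{\mathrm T}V'\|_F^{2l}\le\left(\frac{CKl}{\sqrt d}\right)^{2l}.$$

For $j\le D$, expanding the tensor power gives

$$\|\mathbf E(I+CVV^{\mathrm T})^{\otimes j}\|_{\rm op}\le(1+CKD/\sqrt d)^D\le2 .$$

Averaging (25) now yields $\mathbf E_-\Psi_A^2\le C\|U\|_*^2$. By Cauchy–Schwarz, (22) and (24),

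$$|\mathbf E_+\psi-\mathbf E_-\psi|\le Cn^{-\nu/2}(\mathbf E_-\psi^2)^{1/2}.$$

Applying this to $\psi-\mathbf E_-\psi$ proves (9) with $c=\nu/40$.

For (10), we may assume that the left side is at most $\Delta^2$. Then $\mathrm{Var}_-(\psi)=O(\Delta^2)$, so $\mathbf E_+\psi-\mathbf E_-\psi=o(\Delta)$. The two biases therefore differ by $2\Delta\{1+o(1)\}$, and the average of their squares is at least $\Delta^2\{1-o(1)\}$. ∎

## Appendix D: Proof of Theorem 3

**Step 1: feasibility.** We use the moment weights that would be available if $S=\mathrm{Cov}(w)$ were known, as in Dicker (2014). Put

$$Z=WS^{-1/2},\qquad \ell=1+\|Z\|_F^2/n_1^2,\qquad Q_0=\frac1{n_1}\left(\ell I-\frac{ZZ^{\mathrm T}}{n_1}\right).$$

Then $\mathrm{tr}\,Q_0=1$ and $\ell=1+d/n_1+O_P(1/n)$. Since $\|Z\|_{\rm op}^2/n_1\to(1+\sqrt\gamma)^2$ in probability, the second constraint in (11) holds with probability tending to one.

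For a fixed unit vector $z$, rotational invariance gives

$$z^{\mathrm T}Z^{\mathrm T}Q_0Zz=\frac{H_1}{n_1}\left(\ell-\frac{H_1}{n_1}-\frac{H_2}{n_1}\right),$$

where $H_1$ and $H_2$ are chi-squared with $n_1$ and $d-1$ degrees of freedom. For $1\le x\le n_1$, both are within $C\sqrt{nx}$ of their means with probability at least $1-4\exp(-x)$.

Take $x=Cs\log p$. Apply this with $z$ proportional to $S^{1/2}z'$, where $z'$ ranges over $1/4$-nets of the unit spheres on all sets of $4s$ coordinates. There are at most $(9p)^{4s}$ such points. With probability tending to one, the maximum in (11) is then at most $C\sqrt{s\log p/n}$, so $Q_0$ is feasible.

**Step 2: the error.** Condition on the pilots. By (17),

$$\bar\beta_1-\beta_1^0=\frac{(W\mathbf a+\boldsymbol\varepsilon)^{\mathrm T}Q(W\mathbf b+\boldsymbol\eta)}{(W\mathbf b+\boldsymbol\eta)^{\mathrm T}Q(W\mathbf b+\boldsymbol\eta)} .$$

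The supports of $\mathbf a$ and $\mathbf b$ have a union of size at most $4s$. By Remark 1, both norms are $O_P(\sqrt{s/n}\,\log n)$. Since $a<2/3$, the last constraint in (11) gives

$$|\mathbf a^{\mathrm T}W^{\mathrm T}QW\mathbf b|=O_P\{(s/n)^{3/2}\log^3n\}=o_P(n^{-1/2}).$$

The matrix $Q$ depends only on $W$, which is independent of $(\boldsymbol\varepsilon,\boldsymbol\eta)$. The other three terms of the numerator are thus conditionally centered. Their conditional variances are at most

$$\|Q\|_{\rm op}^2\left(n_1+\|W\mathbf a\|_2^2+\|W\mathbf b\|_2^2\right)=O_P(1/n).$$

The same bounds and $\mathrm{tr}\,Q=1$ show that the denominator is $\mathrm{Var}(\eta)+o_P(1)$, where $\mathrm{Var}(\eta)\ge1/\kappa$. All of these estimates are uniform on $\Theta$. ∎
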